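\documentclass[twoside]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{example}{\bf Example}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathbf{Reg}_{D}}
\newcommand{\Exc}{\mathbf{Exc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Separating Modeling from Descent for Parametrizable Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SMAD algorithm of Ravier and Tarokh chooses among $N$ models of a time-varying parameter by running one predictive gradient descent per model. We determine what is lost if the models are instead merged into one forecast, which drives one descent, by a forecaster that sees only the models' forecasts and past parameters. We consider smooth, strongly convex objectives that are affine in a parameter from the unit ball of $\R^m$, and descents that contract by a factor $q\le 1/2$ per round. For $m\ge3$ and $T$ rounds, the minimax excess dynamic regret over the best model is
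$\min\{T,\ \ln N+T^{1-1/m}+\sqrt q\,T^{1-1/(2m)}+q^2T\}$
in normalized units, up to factors depending only on $m$. We also find the rates for $m=1,2$, including their logarithms. The term in $\sqrt q$ arises because the memory of gradient descent doubles the effective dimension. The lower bound uses one known quadratic objective and hides only the constraint set. On the same instances, suitably tuned SMAD has excess $O(\ln N)$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Online convex optimization (OCO) models decisions that are made before their cost is known \cite{zinkevich}. In each of $T$ rounds a player chooses $x_t$ in a convex set $\X$ and pays $f_t(x_t)$. In a changing environment, performance is measured by the dynamic regret
\begin{equation}
\Reg(\{x_t\}):=\sum_{t=1}^T\Big(f_t(x_t)-\min_{x\in\X}f_t(x)\Big).
\end{equation}
For smooth, strongly convex costs, gradient descent keeps this within a multiple of the path length of the minimizers, plus an initial term \cite{mokhtari}.

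Ravier and Tarokh \cite{ravier} consider costs $f_t=f(\cdot,\theta_t)$ and take the gradient step at a forecast of $\theta_t$. When $N$ forecasting models compete, their algorithm for simultaneous modeling and descent (SMAD) runs $N$ descents and averages the iterates, with weights computed from the objective. The proof of their Theorem 2 shows that SMAD exceeds the dynamic regret of the best descent by $O(\sqrt T(1+\ln N))$.

One could try to improve this in two ways. The first is to reduce the additive term, and known facts bring it down to $O(\ln N)$; see Section \ref{sec:Prelim}. The second is to remove the simultaneity: merge the $N$ forecasts first, and descend once. This would divide the gradient work by $N$. It would also let one published forecast serve many users, none of whom discloses an optimization problem. Let $\Theta$ be the closed unit ball of $\R^m$.

\begin{definition}\label{def:Sep}
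In round $t$, a {\bf separated forecaster} receives the models' forecasts $h_t^1,\dots,h_t^N\in\Theta$, announces $p_t\in\Theta$, possibly at random, and then receives $\theta_t\in\Theta$. It is not given the user's optimization problem, iterates or losses.
\end{definition}

The statement of Theorem 2 in \cite{ravier} does not distinguish the two designs, because it rates each model by its parameter error. Exponential weights on the loss $\|p-\theta_t\|$, followed by Theorem 1 of \cite{ravier}, gives a separated method with a bound of the same form. We study the stronger guarantee inside the proof, which compares with the regret that the best model actually achieves.

The closest earlier work is on omniprediction \cite{omni} and U-calibration \cite{ucal}, where one forecast must be good for a whole class of losses. For binary outcomes, Okoroafor, Kleinberg and Kim \cite{okk} obtain regret $\tilde O(\sqrt{T\ln N})$ against $N$ hypotheses for all Lipschitz losses. Liu, Luo and Ratliff \cite{llr} treat mixable proper losses. For $K$ classes and generalized linear losses, Hu, Tian and Yang \cite{hty} reach average regret $\varepsilon$ after about $\varepsilon^{-(K+1)}$ rounds; see also \cite{multi} on the sample complexity of the multiclass problem. Gaps between two-stage and end-to-end learning in stochastic optimization are exhibited in \cite{cameron}.

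In these works the user responds optimally to the current forecast. A user of predictive gradient descent does not. Each round shrinks the distance to the predicted minimizer by a factor $q$, which we call the \emph{lag}, so old forecasts affect the current decision. To our knowledge, the effect of this memory on the minimax rate has not been determined. Define
\begin{equation}\label{eq:Rate}
r_m(T,q):=\begin{cases}
T^{1/3}+\sqrt{qT\ln T}, & m=1,\\
\sqrt{T\ln T}+\sqrt q\,T^{3/4}, & m=2,\\
T^{1-1/m}+\sqrt q\,T^{1-1/(2m)}, & m\ge3.
\end{cases}
\end{equation}
Our results concern lags $q\le1/2$ and smooth, strongly convex objectives that are affine in $\theta$, normalized as in Section \ref{sec:Prelim}. Constants may depend on $m$.

\begin{itemize}
\item In the worst case, every separated forecaster loses at least a constant times $\min\{T,\ln N+q^2T+r_m(T,q)\}$ to the best model. This holds even if it knows the objective and the step size, and only the constraint set is hidden.
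\item One deterministic separated forecaster attains this rate for all such problems at once. The bounds match in $T$, $N$ and $q$ with no logarithmic gap. We do not claim that this forecaster is computationally efficient.
\end{itemize}

The main new feature is the dependence on $q$. At $q=0$ the powers of $T$ are those familiar from online Lipschitz regression \cite{rs}, although here only two models are needed to force them. The case $m=1$, $q=0$ is close to the binary setting above, and we claim no novelty for it.

Section \ref{sec:Prelim} gives the performance measure and assumptions. Section \ref{sec:Theo} presents the lower bound, and Section \ref{sec:Alg} the matching forecaster. Section \ref{sec:Conc} concludes. The two theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:Prelim}

\subsection{Excess Dynamic Regret}

An \emph{instance} consists of a nonempty compact convex set $\X\subset\R^n$, with $n$ arbitrary, an objective $f$, a step size $\eta$ and a number $k\ge1$ of steps per round. Let $x^*(\theta)$ minimize $f(\cdot,\theta)$ on $\X$, and let $D_p$ be the $k$-fold composition of
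$$x\mapsto\Pi_\X\big(x-\eta\nabla_xf(x,p)\big),$$
where $\Pi_\X$ is the Euclidean projection. A forecast sequence $p=(p_1,\dots,p_T)$ produces the iterates
\begin{equation}\label{eq:Descent}
x_0(p)=x^*(0),\qquad x_t(p)=D_{p_t}\big(x_{t-1}(p)\big).
\end{equation}
This is Algorithm 1 of \cite{ravier}, in the multistep form of their Corollary 1. We fix the starting point to avoid carrying an initial-condition term. The \emph{excess dynamic regret} of $p$ is
$$\Exc(p):=\Reg(\{x_t(p)\})-\min_{i\le N}\Reg(\{x_t(h^i)\}).$$

SMAD plays the average of the points $x_t(h^i)$ with weights proportional to $\exp(-\gamma\sum_{j<t}f(x_j(h^i),\theta_j))$. If $f$ is $\lambda$-strongly convex in $x$ and $\|\nabla_xf\|\le G$ on $\X$, then $e^{-\gamma f}$ is concave in $x$ for $\gamma=\lambda/G^2$ \cite{hak}. With this $\gamma$, the standard bound for exp-concave losses \cite[Theorem 3.2]{cbl} shows that the excess of SMAD is at most
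\begin{equation}\label{eq:SMAD}
(G^2/\lambda)\ln N.
\end{equation}

\subsection{Theoretical Assumptions}

The first two assumptions are the curvature and parameter conditions of \cite{ravier}.

\begin{assumption}\label{as:Curv}
For each $\theta\in\Theta$, the function $f(\cdot,\theta)$ is $\lambda$-strongly convex and $L$-smooth on $\R^n$, and $0<\eta\le1/L$.
\end{assumption}

\begin{assumption}\label{as:Lip}
For all $x\in\X$ and $\theta,\theta'\in\Theta$,
$$\|\nabla_xf(x,\theta)-\nabla_xf(x,\theta')\|\le C_\theta\|\theta-\theta'\|.$$
\end{assumption}

\begin{assumption}\label{as:Aff}
Up to a term that depends on $\theta$ alone, $f(x,\theta)=g_0(x)+\ip{\theta}{g(x)}$.
\end{assumption}

Mixtures of fixed convex functions are affine in their weights, and the Markowitz objective with a fixed risk tolerance is affine in the mean and covariance. These are the two motivating examples of \cite{ravier}. Example \ref{ex:Nonaffine} below shows that Assumption \ref{as:Aff} cannot simply be dropped.

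We normalize $\lambda=C_\theta=1$ throughout. For general values and a parameter ball of radius $R$, rescaling $x$, $\theta$ and $f$ multiplies our bounds by $C_\theta^2R^2/\lambda$. The \emph{lag} of an instance is $(1-\eta\lambda)^k$, which is unchanged by this rescaling. The forecaster is told $m,T,N$ and an upper bound $q\le1/2$ on the lag.

Norms are Euclidean or operator norms. We write $B^d$ for the closed unit ball of $\R^d$, and $e_1$ for the first coordinate vector.

\section{Theoretical Results for Separated Forecasters}\label{sec:Theo}

Write $x=(y,z,s)\in\R^m\times\R^m\times\R$, and take
\begin{equation}\label{eq:Hard}
\begin{gathered}
f(x,\theta)=\frac12\|y-\theta\|^2+\frac12\|z\|^2+\frac{s^2}{2\eta},\\
\eta=1-q,\qquad k=1.
\end{gathered}
\end{equation}
Assumptions \ref{as:Curv}--\ref{as:Aff} hold with $L=1/\eta\le2$, and the lag is $q$.

\begin{theorem}\label{thm:Lower}
Let $m\ge1$, $T,N\ge2$ and $0\le q\le1/2$, and use \eqref{eq:Hard}. For every separated forecaster there are a compact convex set $\X\subset B^{2m}\times[0,11]$ and sequences $h^1,\dots,h^N,\theta$, all fixed before play, such that
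$$\E\,\Exc(p)\ge c_m\min\{T,\ \ln N+q^2T+r_m(T,q)\},$$
where $c_m>0$ depends only on $m$. They can also be chosen so that
$$\E\,\Exc(p)\ge c\big(T^{1-1/m}+\sqrt q\,T^{1-1/(2m)}\big)$$
with an absolute constant $c>0$.
\end{theorem}

On all these instances $G^2\le488$, so by \eqref{eq:SMAD} SMAD with $\gamma=1/488$ has excess at most $488\ln N$. In contrast, the second bound is linear in $T$ for all $T\le2^m$, even with two models.

The following lemma supplies the hard constraint sets. Put $Jp:=(p,0)\in\R^{2m}$ and
$$A:=\frac14\begin{pmatrix}2I&I\\ I&2I\end{pmatrix},\qquad H:=\frac{A^{-1}-qI}{\eta}.$$
The eigenvalues of $A$ are $1/4$ and $3/4$, and $I\preceq H\preceq7I$. For $0<\varepsilon\le1/100$, let $\Psi_\varepsilon$ be the set of smooth $\psi:\R^{2m}\to\R$ that satisfy, everywhere,
$$|\psi|\le\varepsilon^2,\qquad\|\nabla\psi\|\le\varepsilon,\qquad\|\nabla^2\psi\|\le1.$$

\begin{lemma}\label{lem:Set}
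Let $\psi\in\Psi_\varepsilon$ and $\varphi(w)=\frac12w^\top Aw+\frac18\psi(w)$. There is a compact convex set $\X_\psi\subset B^{2m}\times[0,11]$ on which, under \eqref{eq:Hard}, the iterates $x_t(p)=(v_t,s_t)$ of every forecast sequence satisfy
\begin{equation}\label{eq:Dyn}
v_0=\nabla\varphi(qv_0),\qquad v_t=\nabla\varphi(qv_{t-1}+\eta Jp_t).
\end{equation}
Moreover, for a function $b$ that does not depend on $\psi$ or $p$,
\begin{equation}\label{eq:Quad}
\Big|f(x_t,\theta)-\tfrac12v_t^\top Hv_t+\ip{J\theta}{v_t}-b(\theta)\Big|\le\frac{\varepsilon^2}{4}.
\end{equation}
\end{lemma}

\begin{proof}
The Hessian of $\varphi$ lies between $I/8$ and $7I/8$. Let $\varphi^*$ be the convex conjugate, and put $u(v)=\varphi^*(v)-\frac12\|v\|^2$. Then $\nabla^2u\succeq I/7$. Conjugation does not increase uniform distances, so
\begin{equation}\label{eq:U}
\big|u(v)-\tfrac12v^\top(A^{-1}-I)v\big|\le\varepsilon^2/8.
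\end{equation}
If $v=\nabla\varphi(w)$, then
$$\nabla u(v)=w-v=(A^{-1}-I)v-A^{-1}\nabla\psi(w)/8.$$
Hence $-1\le u\le2$ and $\|\nabla u\|\le4$ on $B^{2m}$. On that ball, $S=\sqrt{2u+115}$ satisfies $113\le S^2\le119$, and
$$S^3\nabla^2S=S^2\nabla^2u-\nabla u\nabla u^\top\succeq(113/7-16)I\succ0.$$
Therefore
$$\X_\psi:=\{(v,s):\|v\|\le1,\ S(v)\le s\le11\}$$
is convex.

A gradient step takes $(v,s)\in\X_\psi$ to $(w,0)$, where $w=qv+\eta Jp$ has norm at most $1$. Its projection is $(v',S(v'))$, where $v'$ minimizes $\frac12\|v'-w\|^2+u(v')$ on $B^{2m}$. The unconstrained minimizer is $\nabla\varphi(w)$. It has norm at most $3/4+\varepsilon/8<1$, so it equals $v'$. Since $x^*(0)$ is a fixed point of $D_0$, this proves \eqref{eq:Dyn}. Substituting $s_t=S(v_t)$ and \eqref{eq:U} into \eqref{eq:Hard} gives \eqref{eq:Quad}, with $b(\theta)=\frac12\|\theta\|^2+115/(2\eta)$.
\end{proof}

We outline how the lemma is used. The parameter does not act on $z$, but the matrix $A$ copies part of each forecast into $z$, and a fraction $q$ of the copy survives to the next round. In two rounds, a model can therefore steer the argument of $\nabla\varphi$ across a region with $m$ sides of order $1$ and $m$ sides of order $q$. Order $T$ points fit in this region at spacing
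$$\varepsilon\asymp\max\{T^{-1/m},\ \sqrt q\,T^{-1/(2m)}\}.$$
At each point, $\psi$ can move the decision by order $\varepsilon$ in the direction of that round's noise. We use two models at distance $O(\varepsilon)$ and arrange for $\psi$ to favor the first and $-\psi$ the second. Any first-order gain of the forecaster on $\X_\psi$ is a loss on $\X_{-\psi}$, so it trails on one of the two sets.

When the region is effectively two-dimensional, many scales contribute and a factor $\sqrt{\ln T}$ appears. This is the phenomenon found by Ajtai, Koml\'os and Tusn\'ady for planar matchings \cite{akt}. We prove the version that we need, for gradient fields, in the Appendix.

We close the section by showing that without Assumption \ref{as:Aff} the excess can be linear already for $m=1$ and $q=0$.

\begin{example}\label{ex:Nonaffine}
Let $\X=\Theta=[-1,1]$, $\eta=k=1$ and $f^\pm(x,\theta)=\frac12(x-\max\{0,\pm\theta\})^2$. Let the $\theta_t$ be independent uniform signs, and let the two models always forecast $1/2$ and $-1/2$. For each objective, one model pays exactly $1/8$ per round, and the decision $x$ costs $\frac18+\frac12(x-\frac12)^2$ in expectation. Every forecast produces $x=0$ for at least one objective. Hence the expected excess is at least $T/16$ for one of them.
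\end{example}

\section{A Separated Forecaster with Optimal Excess}\label{sec:Alg}

Up to an error $O(q^2)$, the iterate $x_t(p)$ is a Lipschitz function of the state $(p_t,qp_{t-1})$. The forecaster does not know this function, so it guards against all such functions at once. We use defensive forecasting \cite{vts,cv}, with a Gaussian mixture of tests in a cosine basis. Fourier smoothing is used in a similar way for matching problems in \cite{bl}.

Replacing $q$ by $\max\{q,1/T\}$ changes $q^2T+r_m(T,q)$ by at most a constant factor. We make this replacement, so that $q>0$. States lie in the box
$$Q=[-1,1]^m\times[-q,q]^m,$$
whose half-widths we call $l_1,\dots,l_{2m}$. For $\nu\in\{0,1,\dots\}^{2m}$ define
\begin{align*}
\phi_\nu(w)&=\prod_{j:\nu_j\ne0}\sqrt2\cos\frac{\pi\nu_j(w_j+l_j)}{2l_j},\\
\omega_\nu^2&=\sum_j\Big(\frac{\pi\nu_j}{2l_j}\Big)^2.
\end{align*}
The $\phi_\nu$ form an orthonormal basis for the uniform probability measure on $Q$. Set
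$$\Omega=\min\{T^{1/m},\,q^{-1/2}T^{1/(2m)}\},\qquad\tau=1/r_m(T,q),$$
and $\mathcal N=\{\nu:0<\omega_\nu\le\Omega\}$. For $\alpha\in(\R^m)^{\mathcal N}$ let $U_\alpha=\sum_{\nu\in\mathcal N}\alpha_\nu\phi_\nu$. Let $\mu$ be the law under which the $\alpha_\nu$ are independent centered Gaussians with covariances $(\tau/\omega_\nu^2)I$. Finally, put $\Upsilon(0)=0$ and
$$\Upsilon(\Delta)=e^{-2\|\Delta\|^2}\,\frac{\sinh(2\|\Delta\|)}{2\|\Delta\|}\,\Delta.$$

\begin{algorithm}[tb]
\caption{Separated Forecasting with Lag}\label{alg:Sep}
\begin{algorithmic}
\State Set $p_0=h_0^i=0$ and $W_0^{i,\alpha}=1$ for all $i,\alpha$
\For{$t=1\to T$}
\State Receive $h_t^1,\dots,h_t^N$
\State $\Delta_t^{i,\alpha}(p)=U_\alpha(p,qp_{t-1})-U_\alpha(h_t^i,qh_{t-1}^i)$
\State $\Phi_t(p)=\sum_i\int W_{t-1}^{i,\alpha}\,\Upsilon(\Delta_t^{i,\alpha}(p))\,d\mu(\alpha)$
\State Announce a solution of $p_t=\Pi_\Theta(p_t+\Phi_t(p_t))$
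\State Receive $\theta_t$ and, with $\Delta=\Delta_t^{i,\alpha}(p_t)$, set
\State $W_t^{i,\alpha}=W_{t-1}^{i,\alpha}\exp(\ip{\theta_t-p_t}{\Delta}-2\|\Delta\|^2)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:Upper}
Let $m\ge1$, $T,N\ge2$ and $0\le q\le1/2$. Algorithm \ref{alg:Sep} is well defined. For all sequences $h^1,\dots,h^N,\theta$ in $\Theta$, and every normalized instance of lag at most $q$ that satisfies Assumptions \ref{as:Curv}--\ref{as:Aff},
$$\Exc(p)\le\min\big\{80T,\ 8\ln N+C_m(q^2T+r_m(T,q))\big\},$$
where $C_m$ depends only on $m$.
\end{theorem}

Given the lag, the bound does not depend on the decision dimension, the condition number or the size of $\X$. Comparing the terms in the two theorems gives the following.

\begin{corollary}\label{cor:Regimes}
Fix $m\ge1$ and $N\ge2$, and let $q\le1/2$ depend on $T$. Over the instances of Theorem \ref{thm:Upper}, separated forecasters can guarantee excess $O(\sqrt T)$ if and only if $m=1$ and $q=O(T^{-1/4})$. For $m\ge3$ their minimax excess has order
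$$\begin{cases}
T^{1-1/m}, & q\le T^{-1/m},\\
\sqrt q\,T^{1-1/(2m)}, & T^{-1/m}\le q\le T^{-1/(3m)},\\
q^2T, & q\ge T^{-1/(3m)}.
\end{cases}$$
\end{corollary}

Thus inexact descent can cost polynomially more than its accumulated optimization error $q^2T$. For $m=3$ and $q=T^{-1/6}$, that error and the rate for exact minimization are both $T^{2/3}$, but the minimax excess has order $T^{3/4}$.

\section{Conclusion}\label{sec:Conc}

For affine parametrizations and lag at most $1/2$, we have determined the cost of choosing the forecast before, and independently of, the descent. SMAD pays $O(\ln N)$ over the best model. A separated forecaster must pay a power of $T$, which is set by the parameter dimension and the lag together.

Several questions remain. A forecaster that observes the losses of its own descent lies between the two designs, and our lower bound does not cover it. The lower bound realizes each lag with one step per round, and we have not shown that it persists when the condition number is fixed and the lag is reduced by taking more steps. It would also be useful to attain Theorem \ref{thm:Upper} with an efficient algorithm.

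\onecolumn
\appendix

\subsection{Proof of Theorem \ref{thm:Lower}}

Fix a separated forecaster. Let $V$ be the supremum of its expected excess over the sets and sequences allowed in the theorem. It suffices to bound $V$ below by a multiple of each term separately. If a construction uses fewer than $N$ models, we repeat one of them. In this proof $c$ and $C$ denote positive absolute constants that may change from line to line.

\medskip\noindent\emph{Step 1: the terms $\ln N$ and $q^2T$.}
Let $\X$ be the segment $[-1,1]e_1$ and $\X'$ the segment $[0,1]e_1$. Only first coordinates matter on these sets, so we treat iterates, forecasts and parameters as scalars. The iterates start at $0$ and satisfy
$$y_t=qy_{t-1}+\eta p_t\quad\text{on }\X,\qquad y'_t=\max\{0,\,qy'_{t-1}+\eta p_t\}\quad\text{on }\X'.$$
If $|\theta_t|\le1/4$ and $\theta_0:=0$, the model $h_t=(\theta_t-q\theta_{t-1})/\eta$ lies in $\Theta$ and gives $y_t=\theta_t$. It has zero regret on $\X$.

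Let $\theta_t=\pm1/4$ independently and uniformly for $t\le\min\{T,\lfloor\log_2N\rfloor\}$, and $\theta_t=0$ afterwards. Include the above model for each sign pattern. Any decision made before a random sign is revealed has expected regret at least $1/32$. Hence
\begin{equation}\label{eq:LogN}
V\ge\min\{T,\lfloor\log_2N\rfloor\}/32.
\end{equation}
This argument also applies to algorithms that know the instance, such as SMAD. Since $V\ge1/32$, we may assume that $T$ is large when proving the first claim of the theorem.

Next let $\theta_t=(-1)^t/4$. Use the above model together with $h'_t=\theta_t/\eta$. On $\X'$ the latter produces the iterates $0,\frac14,0,\frac14,\dots$, so it has zero regret. Consider any forecasts and any odd $t<T$. If $y_t\ge-1/8$, the regret on $\X$ in round $t$ is at least $1/128$. Otherwise $y'_t-y_t\ge1/8$, so $y'_{t+1}-y_{t+1}\ge q/8$. In round $t+1$ the minimizer is $1/4$ on both sets, so the two regrets add up to at least $\frac14(q/8)^2$. In either case, the two rounds contribute at least $q^2/256$ to the sum of the regrets on $\X$ and $\X'$. Thus
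\begin{equation}\label{eq:Q2}
V\ge\lfloor T/2\rfloor\,q^2/512\ge cq^2T.
\end{equation}

\medskip\noindent\emph{Step 2: reduction to a Rademacher average.}
Let $Z=\{(a,qa'):a,a'\in\R^m,\ \|a\|,\|a'\|\le1/30\}$.

\begin{lemma}\label{lem:Red}
Let $0<\varepsilon\le1/100$, $M\le T/2$ and $\xi_1,\dots,\xi_M\in Z$, and let $\sigma_1,\dots,\sigma_M$ be independent uniform signs. Then
$$\E\sup_{\psi\in\Psi_\varepsilon}\Lambda(\psi)\le C(V+T\varepsilon^2),\qquad\text{where }\ \Lambda(\psi):=\sum_{j=1}^M\sigma_j\big[\partial_1\psi(\xi_j)-\partial_1\psi(\xi_j+\varepsilon e_1)\big].$$
\end{lemma}

\begin{proof}
For a forecast sequence $p$, define a linear recursion that does not involve $\psi$:
\begin{equation}\label{eq:Lin}
w_0=0,\qquad w_t=qAw_{t-1}+\eta Jp_t.
\end{equation}
Then $\|w_t\|\le1$. Let $v_t$ be as in Lemma \ref{lem:Set}. By \eqref{eq:Dyn}, $\|v_0\|\le\frac38\|v_0\|+\frac\varepsilon8$ and $\|v_t-Aw_t\|\le\frac38\|v_{t-1}-Aw_{t-1}\|+\frac\varepsilon8$. Induction gives the first bound below. The second follows from it because $\nabla\varphi$ is $1$-Lipschitz:
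\begin{equation}\label{eq:Close}
\|v_t-Aw_t\|\le\frac\varepsilon5,\qquad\Big\|v_t-Aw_t-\frac18\nabla\psi(w_t)\Big\|\le\frac{q\varepsilon}5.
\end{equation}

\emph{The models.} Write $\xi_j=(a_j,qa'_j)$ and $a_0=a'_0=0$. In \eqref{eq:Lin}, the forecast can set the first block of $w_t$ freely. If $w_{t-1}=(y,z)$, the second block of $w_t$ is $q(y+2z)/4$. Hence the states
$$w_{2j-1}=(4a'_j-2z_j,\ z_j)\quad\text{with }z_j=\tfrac q4(a_{j-1}+2qa'_{j-1}),\qquad w_{2j}=\xi_j\qquad(1\le j\le M)$$
are produced by a unique sequence of forecasts. Extend it by zeros and call it $h^1$. It is linear in the $a_j$ and $a'_j$. If these all have norm at most $r$, the listed states have norm at most $5r$, so $\|h^1_t\|\le2(1+\frac38)5r\le14r$. In particular $\|h_t^1\|\le1/2$. Define $h^2$ in the same way, with $a_j+\varepsilon e_1$ in place of $a_j$ for $j\ge1$. By linearity $\|h_t^2-h_t^1\|\le14\varepsilon$, so $h^2_t\in\Theta$. We have
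$$w_{2j}(h^1)=\xi_j,\qquad w_{2j}(h^2)=\xi_j+\varepsilon e_1.$$

\emph{The losses.} Let $\theta_{2j}=h^1_{2j}+\sigma_je_1/2$ for $j\le M$, and $\theta_t=h^1_t$ in all other rounds. These points lie in $\Theta$. Put $v_t^\circ=H^{-1}Jh_t^1$ and
$$P(p)=\frac12\sum_{j=1}^M\sigma_j\ip{e_1}{Aw_{2j}(p)},\qquad Y_\psi(p)=\frac1{16}\sum_{j=1}^M\sigma_j\,\partial_1\psi(w_{2j}(p)).$$
Complete the square in \eqref{eq:Quad}, and apply the second bound of \eqref{eq:Close} to the terms containing $\sigma_j$. The total loss of $p$ on $\X_\psi$ is then
\begin{equation}\label{eq:Loss}
b_\sigma+\frac12\sum_{t=1}^T(v_t-v_t^\circ)^\top H(v_t-v_t^\circ)-P(p)-Y_\psi(p),
\end{equation}
up to an error of at most $T(\varepsilon^2+q\varepsilon)$. Here $b_\sigma$ depends on neither $p$ nor $\psi$.

The quadratic sum is nonnegative for every $p$. For $p=h^i$, the recursion \eqref{eq:Lin} gives
$$HAw_t=\frac{w_t-qAw_t}{\eta}=Jh^i_t+\frac q\eta A(w_{t-1}-w_t).$$
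Since $\|H^{-1}\|\le1$, it follows that $\|v_t-v_t^\circ\|\le\varepsilon/5+14\varepsilon+3q$. So for either model the quadratic sum is at most $CT(q^2+\varepsilon^2)$.

\emph{Cancellation.} Fix $\sigma$ and $\psi$. For each value of its random seed, the forecaster announces the same sequence $p$ on $\X_\psi$ and on $\X_{-\psi}$. Compare it with $h^1$ on the first set and with $h^2$ on the second. By \eqref{eq:Loss} and $Y_{-\psi}=-Y_\psi$, the average of the two excesses is at least
$$\frac{Y_\psi(h^1)-Y_\psi(h^2)}2+\frac{P(h^1)+P(h^2)}2-P(p)-CT(q^2+\varepsilon^2).$$
The first term is $\Lambda(\psi)/32$, and it is the only term that depends on $\psi$. The expectation of the whole expression over the seed is at most $V$. Now take the supremum over $\psi$, and then the expectation over $\sigma$. The models do not depend on $\sigma$, and $w_{2j}(p)$ is determined before $\sigma_j$ is revealed, so the three $P$ terms have mean zero. Finally, \eqref{eq:Q2} absorbs $Tq^2$ into $CV$.
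\end{proof}

\medskip\noindent\emph{Step 3: the powers of $T$.}
Fix a smooth $\chi:\R\to\R$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$, and let $\beta(w)=c_0\ip{e_1}{w}\chi(\|w\|^2)$. For a small absolute $c_0>0$, the quantities $|\beta|$, $\|\nabla\beta\|$ and $\|\nabla^2\beta\|$ are at most $1$ in every dimension.

Suppose that $Z$ contains $K\le T/2$ points $o_1,\dots,o_K$ at mutual distances at least $2\varepsilon$. List each of them $\lfloor T/(2K)\rfloor$ times among the $\xi_j$. Every function $\psi(w)=\sum_l\pm\varepsilon^2\beta((w-o_l)/\varepsilon)$ lies in $\Psi_\varepsilon$, since the summands have disjoint supports. It has $\partial_1\psi(o_l)=\pm c_0\varepsilon$ and vanishes near each $o_l+\varepsilon e_1$. Match the sign at $o_l$ to the sum of the $\sigma_j$ assigned to it. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/3}$, so Lemma \ref{lem:Red} gives
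\begin{equation}\label{eq:Pack}
\varepsilon\sqrt{KT}\le C(V+T\varepsilon^2).
\end{equation}

By comparing volumes, a ball of radius $r$ in $\R^m$ contains at least $\max\{1,(r/2\varepsilon)^m\}$ points at mutual distances at least $2\varepsilon$. Taking products, $Z$ contains at least $\max\{(60\varepsilon)^{-m},\,q^m(60\varepsilon)^{-2m}\}$ such points. For
$$\varepsilon=\delta\max\{T^{-1/m},\ \sqrt q\,T^{-1/(2m)}\},\qquad\delta\le1/100,$$
this number is at least $T$. We may take $K=\lfloor T/2\rfloor$ in \eqref{eq:Pack}, and obtain $T\varepsilon\le C(V+\delta T\varepsilon)$. A small absolute $\delta$ yields $V\ge cT\varepsilon$ for all $m\ge1$ and $T\ge2$. This proves the second claim of the theorem. With Step 1, it also proves the first claim for $m\ge3$.

For $m=1$, take $\varepsilon=\delta T^{-1/3}$ and $K=\lfloor1/(60\varepsilon)\rfloor$, which is at most $T/2$ for large $T$. Then \eqref{eq:Pack} gives $\sqrt\delta\,T^{1/3}\le C(V+\delta^2T^{1/3})$. For a small absolute $\delta$ we get $V\ge cT^{1/3}$.

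\medskip\noindent\emph{Step 4: the logarithmic terms.}
It remains to obtain $\sqrt{T\ln T}$ for $m=2$ and $\sqrt{qT\ln T}$ for $m=1$. We use the Calder\'on--Zygmund weak-type inequality \cite[Chapters II and III]{stein}: if $\mathcal R_{ab}$ is the operator on $\R^2$ with Fourier multiplier $\omega_a\omega_b/\|\omega\|^2$, then for $F\in L^1\cap L^2$ and $\kappa>0$ the set $\{|\mathcal R_{ab}F|>\kappa\}$ has area at most $C\|F\|_{L^1}/\kappa$.

\begin{lemma}\label{lem:Plane}
Divide $[0,1/4]^2$ into $n=\ell^2$ equal squares, with centers $o_1,\dots,o_n$. For independent uniform signs $\sigma_j$, let
$$\Lambda_0(\psi)=\sum_{j=1}^n\sigma_j[\partial_1\psi(o_j)-\partial_1\psi(o_j+e_1)].$$
If $\ell$ is large enough, then $\E\sup_\psi\Lambda_0(\psi)\ge c\sqrt{n\ln n}$. The supremum is over smooth $\psi$ that are supported in the open disc of radius $3$ about $0$ and satisfy $|\psi|,\|\nabla\psi\|,\|\nabla^2\psi\|\le1$.
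\end{lemma}

\begin{proof}
Let $\|\Lambda_0\|$ be the supremum of $\Lambda_0(\psi)$ over all $\psi\in C_c^\infty(\R^2)$ with $\|\nabla^2\psi\|\le1$. Given such a $\psi$, subtract its first-order Taylor polynomial at $0$. Then multiply by a fixed cutoff that equals $1$ on the disc of radius $2$ and is supported in the open disc of radius $3$. Neither operation changes $\Lambda_0(\psi)$, and the result is admissible after division by an absolute constant. So it suffices to bound $\E\|\Lambda_0\|$ from below.

Fix $\sigma$. Apply the Hahn--Banach and Riesz representation theorems to the functional $\nabla^2\psi\mapsto\Lambda_0(\psi)$. They give signed measures $\mu_{ab}$, each of total variation at most $\|\Lambda_0\|$, such that
\begin{equation}\label{eq:Dual}
\Lambda_0(\psi)=\sum_{a,b=1}^2\int\partial_a\partial_b\psi\,d\mu_{ab}\qquad(\psi\in C_c^\infty(\R^2)).
\end{equation}
Let $\varrho$ be a smooth radial probability density supported in the disc of radius $\delta$, and let $\Gamma=\varrho*\ln\|\cdot\|$. Outside that disc, $\Gamma=\ln\|\cdot\|$ by the mean value property. Identity \eqref{eq:Dual} extends to $\psi=\Gamma(x-\cdot)$, because cutting this function off smoothly at a large radius $R$ changes its Hessian by $O(R^{-2}\ln R)$ uniformly. Also $\partial_a\partial_b\Gamma=2\pi\mathcal R_{ab}\varrho$. Hence, for almost every $x$ farther than $\delta$ from all the points $o_j$ and $o_j+e_1$,
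$$W(x):=\Lambda_0(\ln\|x-\cdot\|)=2\pi\sum_{a,b}\mathcal R_{ab}(\varrho*\mu_{ab})(x).$$
Each $\varrho*\mu_{ab}$ lies in $L^1\cap L^2$ and has $L^1$ norm at most $\|\Lambda_0\|$. Applying the weak-type inequality and letting $\delta\to0$, we find
\begin{equation}\label{eq:Weak}
\kappa\cdot\operatorname{area}\{|W|>\kappa\}\le C\|\Lambda_0\|\qquad(\kappa>0).
\end{equation}

Explicitly, $W(x)=\sum_j\sigma_jd_j(x)$, where
$$d_j(x)=\frac{\ip{e_1}{o_j-x}}{\|o_j-x\|^2}-\frac{\ip{e_1}{o_j+e_1-x}}{\|o_j+e_1-x\|^2}.$$
Let $x\in[1/16,3/16]^2$ be different from all the $o_j$. The second fraction has absolute value at most $4/3$. For $1\le i\le\ell/8$, consider the $i$ squares that lie $i$ columns to the right of the square containing $x$, and $0,\dots,i-1$ rows above it. At each of their centers the first fraction is at least $c\ell/i$. Therefore, for large $\ell$,
$$\sum_jd_j(x)^2\ge c\sum_{1\le i\le\ell/8}i\,\frac{\ell^2}{i^2}-2n\ge c\,n\ln n.$$
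Since $\E W(x)^4\le3(\E W(x)^2)^2$, the Paley--Zygmund inequality gives $|W(x)|>c\sqrt{n\ln n}$ with probability at least $1/12$. Integrate over $x$ and take expectations in \eqref{eq:Weak} to finish the proof.
\end{proof}

For $m=1$, work in the whole plane $\R^{2m}$. For $m=2$, work in the plane of the first two coordinates, and extend functions to be constant in the other two. Suppose that the section of $Z$ by this plane contains $K$ disjoint open discs of radius $3\varepsilon$, and that $T/K$ is large. In each disc place a copy of the points of Lemma \ref{lem:Plane}, scaled by $\varepsilon$, with $\ell=\lfloor\sqrt{T/(2K)}\rfloor$. These are the $\xi_j$.

Choose one admissible function for each disc, rescale it as $\varepsilon^2\psi(\cdot/\varepsilon)$, and translate it to that disc. The sum belongs to $\Psi_\varepsilon$, and each disc contributes $\varepsilon\Lambda_0$ of its own function to $\Lambda$. Lemmas \ref{lem:Red} and \ref{lem:Plane} thus give
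\begin{equation}\label{eq:PackLog}
\varepsilon\sqrt{KT\ln(T/K)}\le C(V+T\varepsilon^2).
\end{equation}

For $m=2$, the section is a disc of radius $1/30$. Take $\varepsilon=T^{-1/4}$ and $K$ of order $\sqrt T$. Then $\sqrt{T\ln T}\le C(V+\sqrt T)$, so $V\ge c\sqrt{T\ln T}$ for large $T$.

For $m=1$, the set $Z$ is a rectangle with sides $1/15$ and $q/15$. If $q\ge T^{-1/2}$, take $\varepsilon=q/100$ and $K=\lfloor1/q\rfloor$, so that $T/K\ge\sqrt T$. Then \eqref{eq:PackLog} and \eqref{eq:Q2} give $\sqrt{qT\ln T}\le CV$. If $q<T^{-1/2}$, this term is $O(T^{1/3})$ and is covered by Step 3. This completes the proof of Theorem \ref{thm:Lower}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:Upper}}

In this proof $C$ denotes constants that depend only on $m$. As in Section \ref{sec:Alg}, we take $q\ge1/T$. Fix an instance and a model $i$.

\medskip\noindent\emph{Step 1: estimates for the descent.}

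\begin{lemma}\label{lem:Desc}
For $x,x'\in\X$ and $p,p'\in\Theta$,
\begin{gather}
\|D_p(x)-D_{p'}(x')\|\le q\|x-x'\|+\|p-p'\|,\qquad\|x^*(p)-x^*(p')\|\le\|p-p'\|,\label{eq:LipD}\\
f(D_p(x),p)-f(x^*(p),p)\le16q^2\|x-x^*(p)\|^2.\label{eq:Gap}
\end{gather}
\end{lemma}

\begin{proof}
Put $\rho=1-\eta$, so that $\rho^k\le q$. The map $\mathcal G(x)=x-\eta\nabla_xf(x,p)$ is the gradient of a convex $\rho$-smooth function, so it is $\rho$-Lipschitz. By Assumption \ref{as:Lip} and nonexpansiveness of the projection, one step leaves a distance of at most $\rho\|x-x'\|+\eta\|p-p'\|$. After $k$ steps the distance is at most $\rho^k\|x-x'\|+(1-\rho^k)\|p-p'\|$. This gives the first bound in \eqref{eq:LipD}. Applied to the fixed points $x^*(p)$ and $x^*(p')$, it gives the second.

For \eqref{eq:Gap}, suppress $p$. Let $z_0=x,\dots,z_k$ be the inner iterates, and let $d_j=\|z_j-x^*\|\le\rho^jd_0$.

Suppose first that $\rho\le1/2$. The projection inequality $\ip{\mathcal G(z_{k-1})-z_k}{x^*-z_k}\le0$ and convexity give
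$$\eta\big(f(z_k)-f(x^*)\big)\le\eta\ip{\nabla f(z_k)}{z_k-x^*}\le\ip{\mathcal G(z_{k-1})-\mathcal G(z_k)}{z_k-x^*}\le\rho(d_{k-1}+d_k)d_k\le2q^2d_0^2.$$
Since $\eta\ge1/2$, the claim follows.

Suppose now that $\rho>1/2$. Let $\ell$ be the least integer with $\rho^\ell\le1/2$. Then $\ell\le k$, $\rho^\ell>1/4$ and $\eta\ell\ge1-\rho^\ell\ge1/2$. For $\eta\le1/L$, a projected gradient step satisfies \cite[Lemma 2.3]{bt}
$$2\eta\big(f(z_j)-f(z)\big)\le\|z_{j-1}-z\|^2-\|z_j-z\|^2\qquad(z\in\X).$$
Taking $z=z_{j-1}$ shows that the values $f(z_j)$ are nonincreasing. Taking $z=x^*$ and summing over the last $\ell$ steps gives $f(z_k)-f(x^*)\le d_{k-\ell}^2/(2\eta\ell)\le16q^2d_0^2$.
\end{proof}

\medskip\noindent\emph{Step 2: reduction to a Lipschitz test.}
By Assumptions \ref{as:Lip} and \ref{as:Aff}, the map $g$ is $1$-Lipschitz on $\X$. By \eqref{eq:LipD}, the map
$$F(a,qa'):=g\big(D_a(x^*(a'))\big)\qquad(a,a'\in\Theta)$$
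is $\sqrt2$-Lipschitz on $\Theta\times q\Theta$.

Write $x_t=x_t(p)$ and $x^i_t=x_t(h^i)$. We have $x_0=x^*(p_0)$ and $\|x_t-x^*(p_t)\|\le q(\|x_{t-1}-x^*(p_{t-1})\|+2)$. Induction gives the first bound below, and the other two follow from it and \eqref{eq:LipD}:
\begin{equation}\label{eq:Track}
\|x_t-x^*(p_t)\|\le4q,\qquad\|x_{t-1}-x^*(p_t)\|\le4,\qquad\|g(x_t)-F(p_t,qp_{t-1})\|\le4q^2.
\end{equation}
The same bounds hold for the sequence $h^i$ and its iterates.

Put $\Delta_t=F(p_t,qp_{t-1})-F(h_t^i,qh^i_{t-1})$ and $d=\|x_t^i-x^*(p_t)\|$. As in \cite{lossoi}, we compare the losses at $\theta_t$ with the losses at the forecast:
$$f(x_t,\theta_t)-f(x_t^i,\theta_t)=\big[f(x_t,p_t)-f(x_t^i,p_t)\big]+\ip{\theta_t-p_t}{g(x_t)-g(x_t^i)}.$$
By \eqref{eq:Gap}, \eqref{eq:Track} and strong convexity, the bracket is at most $256q^2-d^2/2$. The inner product is at most $\ip{\theta_t-p_t}{\Delta_t}+16q^2$. Also $\|\Delta_t\|\le d+4q+8q^2\le d+8q$, so $-d^2/2\le-\|\Delta_t\|^2/4+32q^2$. Therefore
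\begin{equation}\label{eq:Round}
f(x_t,\theta_t)-f(x_t^i,\theta_t)\le\ip{\theta_t-p_t}{\Delta_t}-\tfrac14\|\Delta_t\|^2+304q^2.
\end{equation}
Since $\|\theta_t-p_t\|\le2$, the right side is at most $4+76$. This gives the bound $80T$.

\medskip\noindent\emph{Step 3: the total weight does not grow.}
The function $\Upsilon$ is bounded and continuous, and $W_t^{j,\alpha}\le e^{t/2}$ for every model $j$. Hence $\Phi_t$ is continuous, and $p_t$ exists by Brouwer's theorem. The fixed-point equation implies that $\ip{\Phi_t(p_t)}{\theta-p_t}\le0$ for all $\theta\in\Theta$.

For $a>0$ and $|u|\le a$, convexity gives $e^u\le\cosh a+(u/a)\sinh a$, and $\cosh a\le e^{a^2/2}$. Taking $a=2\|\Delta\|$, we obtain
$$\exp\big(\ip{\theta_t-p_t}{\Delta}-2\|\Delta\|^2\big)\le1+\ip{\theta_t-p_t}{\Upsilon(\Delta)}\qquad(\Delta\in\R^m).$$
So in round $t$ the total weight $\sum_j\int W^{j,\alpha}d\mu$ changes by at most $\ip{\theta_t-p_t}{\Phi_t(p_t)}\le0$. In particular $\int W_T^{i,\alpha}d\mu\le N$. By Jensen's inequality, every nondegenerate Gaussian law $\mu'$ on the coefficients satisfies
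\begin{equation}\label{eq:DV}
\int\ln W_T^{i,\alpha}\,d\mu'(\alpha)\le\ln N+\mathrm{KL}(\mu'\|\mu).
\end{equation}

\medskip\noindent\emph{Step 4: approximating the test.}
Extend $F$ to $Q$ by composing it with the projection onto $\Theta\times q\Theta$. Then extend it to $\R^{2m}$ by repeated even reflection in the faces of $Q$. The extension is periodic and $\sqrt2$-Lipschitz. By Parseval's identity for its derivative, its cosine coefficients $F_\nu\in\R^m$ satisfy $\sum_\nu\omega_\nu^2\|F_\nu\|^2\le2m$.

Fix a radial Schwartz probability density $\varrho$ on $\R^{2m}$ whose Fourier transform is supported in the unit ball. Let $\tilde F$ be the convolution of $F$ with $\Omega^{2m}\varrho(\Omega\,\cdot)$. Then $\|\tilde F-F\|\le C/\Omega$ everywhere. The convolution multiplies $F_\nu$ by a number in $[-1,1]$, which is zero if $\omega_\nu>\Omega$. So, up to an additive constant, $\tilde F=8U_{\bar\alpha}$ for coefficients $\bar\alpha$ with $\sum_\nu\omega_\nu^2\|\bar\alpha_\nu\|^2\le C$.

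Let $\tau_\nu=\tau/\omega_\nu^2$ and $\mathcal S=\sum_{\nu\in\mathcal N}\ln(1+T\tau_\nu)$. Let $\mu'$ make the $\alpha_\nu$ independent Gaussians with means $\bar\alpha_\nu$ and covariances $\frac{\tau_\nu}{1+T\tau_\nu}I$. Then
$$\mathrm{KL}(\mu'\|\mu)\le\sum_{\nu\in\mathcal N}\frac{\|\bar\alpha_\nu\|^2}{2\tau_\nu}+\frac m2\,\mathcal S\le C\Big(\frac1\tau+\mathcal S\Big).$$
Define $\tilde\Delta_t$ like $\Delta_t$, with $\tilde F$ in place of $F$. Under $\mu'$, the vector $\Delta_t^{i,\alpha}(p_t)$ has mean $\tilde\Delta_t/8$. Since $|\phi_\nu|\le2^m$, the trace of its covariance is at most $C\sum_\nu\tau_\nu/(1+T\tau_\nu)\le C\mathcal S/T$. Consequently
$$\int\ln W_T^{i,\alpha}\,d\mu'\ge\frac18\sum_{t=1}^T\Big(\ip{\theta_t-p_t}{\tilde\Delta_t}-\frac14\|\tilde\Delta_t\|^2\Big)-C\mathcal S.$$
Because $\Omega\ge1$, both $\Delta_t$ and $\tilde\Delta_t$ have norm at most $C$, and they differ by at most $C/\Omega$. Combining this with \eqref{eq:Round} and \eqref{eq:DV}, and maximizing over $i$, we obtain
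\begin{equation}\label{eq:Master}
\Exc(p)\le8\ln N+C\Big(q^2T+\frac T\Omega+\frac1\tau+\mathcal S\Big).
\end{equation}

\medskip\noindent\emph{Step 5: counting frequencies.}
Write $r=r_m(T,q)$. The definitions give $1/\tau=r$ and $T/\Omega\le Cr$, so it remains to prove $\mathcal S\le Cr$.

Split $\nu=(\nu',\nu'')$ into two blocks of length $m$. Then $\omega_\nu\ge\max\{\|\nu'\|,\|\nu''\|/q\}$. For $R\ge1$, at most $(2R)^m$ indices with $\nu''=0$ have $\omega_\nu\le R$. Indices with $\nu''\ne0$ and $\omega_\nu\le R$ exist only if $qR\ge1$, and there are at most $(2R)^m(2qR)^m$ of them. Summing over dyadic ranges gives
$$\sum_{\nu\in\mathcal N,\ \nu''=0}\omega_\nu^{-2}\le\begin{cases}C\ln(2\Omega),&m=2,\\ C\Omega^{m-2},&m\ge3,\end{cases}
\qquad\quad
\sum_{\nu\in\mathcal N,\ \nu''\ne0}\omega_\nu^{-2}\le\begin{cases}Cq\ln(2\Omega),&m=1,\\ Cq^m\Omega^{2m-2},&m\ge2.\end{cases}$$

By the choice of $\Omega$, both $\Omega^{m-2}$ and $q^m\Omega^{2m-2}$ are at most $T/\Omega^2\le Cr^2/T$. The two logarithmic bounds are also at most $Cr^2/T$, by \eqref{eq:Rate} and $\Omega\le T$. Since $\ln(1+T\tau_\nu)\le T/(r\omega_\nu^2)$, the indices in each of these four cases contribute at most $Cr$ to $\mathcal S$.

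The remaining case is $m=1$ and $\nu''=0$. Here $\tau\le T^{-1/3}$, and the contribution is at most
$$\int_0^\infty\ln\Big(1+\frac{T\tau}{u^2}\Big)du=\pi\sqrt{T\tau}\le\pi T^{1/3}\le\pi r.$$
Thus $\mathcal S\le Cr$, and \eqref{eq:Master} proves Theorem \ref{thm:Upper}.\hfill$\square$

\end{document}
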